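\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\tpi}{\tilde{\pi}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\Large\textsc{Sharp Batch Sizes for Metropolis-Hastings MCMC with Batch Tempering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis-Hastings with batch tempering replaces the log likelihood of $n$ observations by $c$ times its average over a random batch of size $m$. For a $d$-dimensional parameter, Wu, Wang and Wong showed that the stationary distribution keeps the modes of the posterior and approaches a tempered posterior when $m\gg dc^{2+\alpha}\log c$. We determine the batch size that is actually needed. Under the same conditions on the likelihood, with a flat prior on a bounded convex set, the Kullback-Leibler divergence is $O(c^3D_*/m^2)$, where $D_*=d\log(ec/d)$ for $d\le c$ and $D_*=c$ otherwise. A matching lower bound shows that, for $m\le n/2$, the condition $m\gg c^{3/2}\sqrt{D_*}$ is necessary and sufficient for convergence over this class of models. For a fixed regular model we find the leading constant of the divergence, and when it is nonzero the transition occurs at $c\asymp m^{2/3}$. Modes are preserved in the wider range $c=o(m)$, $d=o(n)$, and the condition on $c$ is again sharp.
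\end{abstract}

\section{Introduction}

Every step of the Metropolis-Hastings (MH) algorithm evaluates the likelihood of every observation, which is costly for large datasets. Evaluating it on a mini-batch is cheaper, but in general changes the distribution being sampled. A user of such a method therefore has to know how large the batch must be for the change to be negligible. In this paper, we answer this question for the simplest mini-batch sampler, which uses neither bounds on the likelihood nor a preliminary estimate of the parameter.

Work on mini-batch MH falls into two broad groups; see \cite{bardenet} for a survey. The first aims at the posterior itself, by means of sequential tests \cite{korattikara}, bounds on the likelihood terms \cite{maclaurin,zhangcooper}, or control variates \cite{quiroz}. The second settles for a tempered posterior, in which the average log likelihood is multiplied by a number $c$ smaller than the sample size $n$. Li and Wong \cite{li} proposed such a sampler. Treating the average over a batch of size $m$ as exactly normal, they found that the log density of its target is perturbed by $c^2/(2m)$ times the variance of the log likelihood terms.

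Three rigorous results are closest to ours. Wu, Wang and Wong \cite{wu} introduced MH MCMC with batch tempering (MHBT). Their Theorems 1 and 2 show that its stationary distribution preserves local optima and converges to the tempered posterior in Kullback-Leibler (KL) divergence, provided that the dimension $d$ satisfies
\begin{equation}\label{eq_old}
dc^{2+\alpha}\log c\,/\,m\to0\qquad\text{for some }\alpha>0.
\end{equation}
Their bound on the divergence is of larger order than $(dc^2\log c/m)^{1/2}$. For quadratic loss, bounded regression functions and Bernoulli subsampling, Bieringer et al.\ \cite[Lemma 1]{bieringer} obtained a dimension-free KL bound of order $c^2/m$. Recently, Zhao and Tang \cite[Theorem 1]{zhao} bounded the total variation distance by $O((c^2\log m+c\log^2m)/m)$ in fixed dimension, for bounded losses with a unique nondegenerate risk minimizer and batches drawn with replacement. The last two papers reach lower temperatures by modifying the sampler. For the unmodified sampler, all three bounds stop being informative at $c\asymp\sqrt m$.

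We show that this is not the true threshold, and we find the one that is. Under the likelihood assumptions of \cite{wu}, we i) prove that local optima are preserved whenever $c=o(m)$ and $d=o(n)$; ii) bound the KL divergence by a multiple of $c^3D_*/m^2$, where $D_*\le\min\{c,d\log(ec)\}$, with no identifiability or differentiability; and iii) show that this rate is optimal jointly in $c$, $m$ and $d$, including the logarithm. For regular models we also obtain exact asymptotics. The upper bound covers the setting of \cite{zhao} described above, where it gives total variation distance $O(c^{3/2}\sqrt{\log c}/m)$.

The proof in \cite{wu} shows that the bias term in the log density is uniformly small. This is false once $c\gg\sqrt m$. However, only the variation of that term over the bulk of the posterior matters, as Quiroz et al.\ \cite[Section 3.3]{quiroz} observed heuristically for a different estimator. Our main tool is a bound on the increments of the bias term that does not involve the dimension. It comes from applying Newton's inequalities to the inclusion probabilities of rejective sampling \cite{hajek,chen}. We combine it with the exponential moment method for tempered posteriors of \cite{zhang,bhattacharya}.

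Section~\ref{sec_methods} recalls the sampler, states the upper and lower bounds, and discusses acceptance probabilities in the new range of $c$. Section~\ref{sec_examples} works out several standard models. The proofs are in the appendices.

\section{Methods}\label{sec_methods}

We begin with the stationary distribution of MHBT. We then bound the displacement of its modes and its distance from the tempered posterior, and show that the bounds are sharp. Last, we describe a way of updating the batch that remains usable when $c\gg\sqrt m$.

\subsection{Batch tempering and its bias term}

Let $x_1,\dots,x_n$ be iid copies of $X\sim P$, and let $\ell_\theta(x)=\log p_\theta(x)\in\R$ for $\theta\in\Theta\subset\R^d$. More generally, $-\ell_\theta$ may be any loss function. For a set $I$ of $m$ indices, $1\le m<n$, write
\[
\mu_\theta=\E\ell_\theta(X),\qquad \mu(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(x_i),\qquad \hat\mu_I(\theta)=\frac1m\sum_{i\in I}\ell_\theta(x_i).
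\]
Let $\nu$ be the uniform distribution on such sets, $\pi_0$ a prior, and $c\ge1$. MHBT is the MH algorithm for
\begin{equation}\label{eq_joint}
\tpi(d\theta,I)\propto e^{c\hat\mu_I(\theta)}\,\pi_0(d\theta)\,\nu(I)
\end{equation}
that proposes a new parameter together with a fresh batch from $\nu$. The posterior at temperature $T=n/c$ is $\pi_T(d\theta)\propto e^{c\mu(\theta)}\pi_0(d\theta)$, and the $\theta$-marginal of \eqref{eq_joint} is
\begin{equation}\label{eq_bias}
\tpi(d\theta)\propto e^{B(\theta)}\pi_T(d\theta),\qquad B(\theta)=\log\sum_I\nu(I)\,e^{c(\hat\mu_I(\theta)-\mu(\theta))}.
\end{equation}
We call $B$ the bias term. With a flat prior, these are the distributions compared in \cite{wu}, where $c$ is written $c_n$. Throughout, we put
\[
\lambda=\frac cm,\qquad \gamma=1-\frac mn,\qquad \kappa=\frac{\gamma c^2}{m}.
\]
Theorems~\ref{thm_mode}--\ref{thm_exact} also hold for batches drawn with replacement, with $\gamma=1$. Our proofs cover both schemes. We write $a\wedge b=\min\{a,b\}$, $\|\cdot\|_{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function.

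\subsection{Local optima and distance to the tempered posterior}

The results of this section are non-asymptotic. We fix $K\ge1$ and impose two conditions on the likelihood.

\begin{assum}\label{as_x}
There is a function $F\ge0$ with $\E e^{F(X)/K}\le2$ and $|\ell_\theta(x)-\ell_\theta(y)|\le F(x)+F(y)$ for all $\theta,x,y$.
\end{assum}

\begin{assum}\label{as_theta}
There is a function $M\ge0$ with $\E e^{M(X)/K}\le2$ and $|\ell_\theta(x)-\ell_{\theta'}(x)|\le M(x)\|\theta-\theta'\|_1$ for all $\theta,\theta',x$.
\end{assum}

Assumptions 1 and 2 of \cite{wu} imply these for some $K$; in their notation, take $F=L_0\|\mathcal T\|_1$. When we let $d$ grow, we hold the constants in the assumptions and the $\ell_1$ diameter of the parameter set fixed, as the proofs in \cite{wu} do.

We first consider a local maximum $\theta_0$ of $\mu_\theta$. The next condition holds if $\mu_\theta$ is twice continuously differentiable with a negative definite Hessian at $\theta_0$, which is Assumption 3 of \cite{wu}.

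\begin{assum}\label{as_mode}
There are $\epsilon_0,\delta_0>0$ such that $\mu_{\theta_0}-\mu_\theta\ge\epsilon_0\|\theta-\theta_0\|_2^2$ on $\Omega=\{\theta\in\Theta:\|\theta-\theta_0\|_2\le\delta_0\}$.
\end{assum}

\begin{thm}\label{thm_mode}
Let the prior be flat, let Assumptions~\ref{as_x}--\ref{as_mode} hold, and let $R\ge1$ bound the $\ell_1$ diameter of $\Omega$. Suppose that $\lambda\le1/(32K)$, $d\le n$ and $\omega:=(d/n)\log(eRn/d)\le1$. Put
\[
\zeta=\gamma\lambda+\sqrt\omega,\qquad \delta_n=C\min\{\sqrt\zeta,\ \sqrt d\,\zeta\},
\]
where $C$ is a sufficiently large constant depending only on $K$ and $\epsilon_0$. Then with probability at least $1-3/n^2$,
\[
\log\tpi(\theta)\le\log\tpi(\theta_0)-\frac{\epsilon_0c}{2}\|\theta-\theta_0\|_2^2\qquad\text{for all }\theta\in\Omega\text{ with }\|\theta-\theta_0\|_2\ge\delta_n.
\]
\end{thm}

Thus every maximizer of $\tpi$ over $\Omega$ is within $\delta_n$ of $\theta_0$, and $\delta_n\to0$ as soon as $c=o(m)$ and $d=o(n)$. In particular, the dimension may be far larger than the batch size.

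For the comparison with $\pi_T$ we use the central condition of \cite{vanerven}.

\begin{assum}\label{as_central}
There are $\theta^*\in\Theta$ and $\eta\in(0,1]$ such that $\E e^{\eta(\ell_\theta(X)-\ell_{\theta^*}(X))}\le1$ for all $\theta\in\Theta$.
\end{assum}

This holds automatically, with $\eta=1$, when the data have density $p_{\theta^*}$, as they do in \cite{wu}. For a proper prior, define the effective dimension
\begin{equation}\label{eq_D}
D=\min\Big\{c,\ \log(ec)+\inf_{t>0}\big[ct-\log\pi_0(\|\theta-\theta^*\|_1\le t)\big]\Big\}.
\end{equation}

\begin{thm}\label{thm_kl}
Let Assumptions~\ref{as_x}, \ref{as_theta} and \ref{as_central} hold, and let $\lambda\le\min\{1/(32K),\eta/2\}$. Then with probability at least $1-3/n^2$,
\[
\KL(\pi_T\Vert\tpi)+\KL(\tpi\Vert\pi_T)\le C\,\frac{\gamma^2c^3D}{m^2},
\]
where $C$ depends only on $K$ and $\eta$. If the prior is flat on a convex body $\Theta$ of $\ell_1$ diameter at most $R$, $R\ge1$, then
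\[
D\le(2+\log R)D_*,\qquad\text{where}\quad D_*=(d\wedge c)\log\frac{ec}{d\wedge c}.
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app_main}.

\begin{remark}\mbox{}
\begin{enumerate}
\item Under \eqref{eq_old} with $c\to\infty$, we have $c\lambda\to0$ and eventually $d/n\le c^{-2-\alpha}$. Hence $c\zeta\to0$ and $\delta_n=o(c^{-1/2})$. Theorem~\ref{thm_mode} therefore contains \cite[Theorem 1]{wu}, which gives a constant margin outside a ball of radius of order $c^{-1/2}$.
\item Since $D\le c$, the divergence is $O(c^4/m^2)$ for every proper prior and in every dimension. This already contains \cite[Theorem 2]{wu}, and is of smaller order than the fourth power of the bound there. If $d$ is fixed and the prior density is bounded below near $\theta^*$, then $D=O(\log(ec))$ and it suffices that $c^3\log c=o(m^2)$.
\item Suppose that $\Theta$ is bounded, $|\ell_\theta-\ell_{\theta^*}|\le L\|\theta-\theta^*\|_2$ and $\mu_{\theta^*}-\mu_\theta\ge b\|\theta-\theta^*\|_2^2$ with $b>0$, as in \cite{zhao}. Then Assumption~\ref{as_central} holds for small $\eta$, because $e^t\le1+t+t^2$ for $|t|\le1$. For the bounded losses and the priors considered there, Pinsker's inequality gives the total variation bound stated in the introduction.
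\end{enumerate}
\end{remark}

\subsection{Sharpness of the rate}

The next theorem shows that Theorem~\ref{thm_kl} has the right order whenever $m\le n/2$ and $c^3D_*/m^2\le1$.

\begin{thm}\label{thm_lower}
There are absolute constants $a,c_0,n_0>0$ with the following property. Let $d\ge1$, $c\ge c_0$, $n\ge n_0$ and $m\le n/2$. Then there is a correctly specified model satisfying Assumptions~\ref{as_x} and \ref{as_theta} with $K=2$, with a flat prior on a convex body in $\R^d$ of $\ell_1$ diameter at most $4$, such that with probability at least $1/3$,
\[
\sqrt{\KL(\pi_T\Vert\tpi)/2}\ \ge\ \|\pi_T-\tpi\|_{TV}\ \ge\ a\min\Big\{1,\frac{c^{3/2}\sqrt{D_*}}{m}\Big\}.
\]
\end{thm}

Let $c\to\infty$ and $m\le n/2$. By Theorems~\ref{thm_kl} and \ref{thm_lower}, $\KL(\pi_T\Vert\tpi)\to0$ in probability, uniformly over the models described in Theorem~\ref{thm_lower}, \emph{if and only if}
\begin{equation}\label{eq_new}
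\frac{c^3\,(d\wedge c)}{m^2}\,\log\frac{ec}{d\wedge c}\to0.
\end{equation}
This is the sharp form of condition \eqref{eq_old}.

The model in Theorem~\ref{thm_lower} depends on $d$ and $c$ and is not identifiable. For a fixed regular model the logarithm disappears and the constant can be computed.

\begin{assum}\label{as_regular}
The model and $P$ do not depend on $n$, $\Theta$ is compact, and the prior is flat. The maximizers of $\mu_\theta$ are finitely many interior points $\theta_1=\theta^*,\theta_2,\dots,\theta_N$, and $\ell_{\theta_j}(X)=\ell_{\theta^*}(X)$ almost surely. For each $j$ there are a positive definite matrix $J_j$ and a square integrable vector $s_j(X)$ such that, as $u\to0$,
\[
\mu_{\theta_j}-\mu_{\theta_j+u}=\tfrac12u^\top J_ju+o(\|u\|_2^2),\qquad \E\big(\ell_{\theta_j+u}-\ell_{\theta_j}-u^\top s_j\big)^2=o(\|u\|_2^2).
\]
With $b_j=\operatorname{Cov}(\ell_{\theta^*}(X),s_j(X))$, the number $v=b_j^\top J_j^{-1}b_j$ does not depend on $j$.
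\end{assum}

The last requirement is vacuous if $N=1$. It also holds if the maximizers are related by affine symmetries of the likelihood, such as label switching in a mixture.

\begin{thm}\label{thm_exact}
Let Assumptions~\ref{as_x}, \ref{as_theta} and \ref{as_regular} hold, let $c\to\infty$ and $c/m\to0$, and put $\tau=\gamma c^{3/2}/m$. Then
\[
\KL(\pi_T\Vert\tpi)=\tau^2\Big(\frac v2+o_P(1)\Big).
\]
If $v>0$, then also $\|\pi_T-\tpi\|_{TV}=\big(2\Phi(\tau\sqrt v/2)-1\big)(1+o_P(1))$.
\end{thm}

Theorems~\ref{thm_lower} and \ref{thm_exact} are proved in Appendix~\ref{app_sharp}.

\begin{remark}\mbox{}
\begin{enumerate}
\item Let $v>0$ and $m\le n/2$. The total variation distance tends to $0$ if $c\ll m^{2/3}$ and to $1$ if $m^{2/3}\ll c\ll m$. In the second range the two distributions are asymptotically singular, although the modes are still preserved.
\item When $v=0$, Theorem~\ref{thm_exact} shows that the divergence is $o_P(\tau^2)$. We do not determine its exact order in that case.
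\end{enumerate}
\end{remark}

\subsection{Acceptance probability with partial refreshment of the batch}

The theorems above concern the stationary distribution. The variance of $c\hat\mu_I(\theta)$ under $\nu$ is typically of order $\kappa$, so for $c\gg\sqrt m$ one expects a proposal with an entirely fresh batch to be rejected most of the time. The usual remedy is to keep some or all of the batch \cite{tran,deligiannidis,zhao}. We check that it works here. Each iteration consists of two steps.
\begin{enumerate}
\item With $I$ fixed, make an MH move for the target $e^{c\hat\mu_I(\theta)}\pi_0(\theta)$, using a proposal density $q(\theta\to\theta')$.
\item With $\theta$ fixed, repeat $m$ times: draw $i\in I$ and $j\notin I$ uniformly, and exchange them with probability $\min\{1,e^{\lambda(\ell_\theta(x_j)-\ell_\theta(x_i))}\}$.
\end{enumerate}
Both steps leave \eqref{eq_joint} invariant, and an iteration costs $O(m)$ likelihood evaluations.

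\begin{proposition}\label{prop_accept}
Assume the conditions of Theorem~\ref{thm_kl}, with a prior that has a density, and suppose that $\epsilon_n:=\gamma c^{3/2}\sqrt D/m\le1$. With probability at least $1-3/n^2$ over the data, the above chain started from \eqref{eq_joint} has the following properties, where $C$ depends only on $K$ and $\eta$.
\begin{itemize}
\item Each exchange is accepted with probability at least $1-C\lambda$.
\item For every $q$ and $k$, the law of the first $k$ values of $\theta$ is within $Ck\sqrt{\epsilon_n}$, in total variation, of the corresponding law for the stationary full-batch MH chain with target $\pi_T$ and proposal $q$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app_accept}. The proposition shows that, when $\epsilon_n\to0$, the parameter moves asymptotically as often as it does in the full-batch chain. It is not a bound on the mixing time.

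\section{Examples}\label{sec_examples}

In this section $A(t)=\log(1+e^t)$, the prior is flat on a compact set with $\theta^*$ in its interior, and the model is correctly specified.

\subsection{Displacement of the mode}

Take $\ell_\theta(x)=\theta x-A(\theta)$ for $x\in\{0,1\}$, with $\Theta=[1,3]$ and $\theta^*=2$. Let $\bar x$ be the sample mean. Lemma~\ref{lem_bern} below gives, for every $c$ and $m$,
\[
\frac1c\,\frac{d}{d\theta}\log\tpi(\theta)\ge\bar x-A'(\theta)+\tfrac12\gamma\,\bar x(1-\bar x)(\lambda\wedge1).
\]
With probability tending to one, the posterior mode $\hat\theta$ solves $A'(\hat\theta)=\bar x$ and $\bar x(1-\bar x)>1/10$. Since $0<A''\le1/4$, the density $\tpi$ is then strictly increasing up to $\hat\theta+\gamma(\lambda\wedge1)/5$. Hence the term $\gamma\lambda$ in Theorem~\ref{thm_mode} has the right order in fixed dimension. For $m\le n/2$, the condition $c=o(m)$ is necessary for the mode to be preserved.

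\subsection{The leading constant in standard models}

\subsubsection*{Logistic regression}
Let $\ell_\theta(w,y)=y\,w^\top\theta-A(w^\top\theta)$, where the covariate $w$ is bounded and $\E ww^\top$ is nonsingular. The score is $(y-A'(w^\top\theta^*))w$ and $J=\E[A''(w^\top\theta^*)ww^\top]$. Conditioning on $w$ gives $b=J\theta^*$, so $v=\theta^{*\top}J\theta^*$. The transition is at $c\asymp m^{2/3}$ for every $\theta^*\ne0$.

\subsubsection*{Gaussian model}
Consider a univariate normal model with unknown mean and variance, the variance being bounded away from zero. Let $Z$ be the standardized observation. Up to a constant, $\ell_{\theta^*}=-(Z^2-1)/2$, which lies in the span of the scores. Hence $v=\operatorname{Var}(Z^2/2)=1/2$ and
\[
\KL(\pi_T\Vert\tpi)=\frac{\gamma^2c^3}{4m^2}\,(1+o_P(1)).
\]
If the variance is known, then $v=0$ by symmetry. The leading bias therefore vanishes for the likelihood used in the first experiment of \cite{wu}.

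\section{Conclusion}

We have found the batch size at which MHBT approximates the tempered posterior. The sufficient condition \eqref{eq_old} is replaced by the necessary and sufficient condition \eqref{eq_new}, with the same assumptions on the likelihood. In fixed dimension this raises the admissible order of $c$ from $m^{1/2}$ to $m^{2/3}$, up to a logarithm that is needed in the worst case and absent for regular models. When $c=o(\sqrt m)$, no condition on the dimension is needed. Modes survive until $c$ is comparable to $m$. Mixing times in this range of temperatures remain to be studied.

\appendix

\section{Proofs of the main theorems}\label{app_main}

In this appendix $C,C_1,\dots$ depend only on $K$, and also on $\eta$ or $\epsilon_0$ where these occur. The value of $C$ may change from line to line. A bar denotes an average over $i=1,\dots,n$, and $f=m/n$. We write $\pi_T(g)$ for $\int g\,d\pi_T$.

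Let $\sE$ be the event that
\[
\frac1n\sum_ie^{F(x_i)/(4K)}\le3\qquad\text{and}\qquad\frac1n\sum_ie^{M(x_i)/(4K)}\le3.
\]
The variable $Y=e^{F(X)/(4K)}$ satisfies $Y\ge1$, $\E Y^4\le2$ and $\E Y<1.2$. Thus $|Y-\E Y|\le Y$, and $\E(\bar Y-\E Y)^4\le6/n^2$. The same holds for $M$. Since $1.8^4>6$, Markov's inequality gives $P(\sE)\ge1-2/n^2$.

Put $G_i=1+F(x_i)+\bar F$ and $H_i=G_i^2e^{G_i/(16K)}$. Assumption~\ref{as_x} gives $|\ell_\theta(x_i)-\mu(\theta)|\le G_i$. On $\sE$, Jensen's inequality gives $e^{\bar F/(4K)}\le3$, so $n^{-1}\sum_ie^{G_i/(4K)}\le12$. Consequently, on $\sE$,
\begin{equation}\label{eq_moments}
\frac1n\sum_iG_i^2H_i^2\le C,\qquad\frac1n\sum_iM(x_i)^2\le C.
\end{equation}

We need two deterministic lemmas. For $y\in\R^n$, let $p_i(y)$ be the expected number of occurrences of $i$ in a batch drawn with probability proportional to $\nu(I)\exp(\lambda\sum_{j\in I}y_j)$. Note that $\sum_ip_i(y)=m$.

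\begin{lem}\label{lem_incl}
Suppose that $\sE$ holds and $\lambda\le1/(32K)$. If $\sum_iy_i=0$ and $|y_i|\le G_i$ for all $i$, then
\[
|p_i(y)-f-f\gamma\lambda y_i|\le Cf\gamma\lambda^2H_i,\qquad|p_i(y)-f|\le Cf\gamma\lambda H_i.
\]
\end{lem}

\begin{proof}
Consider sampling without replacement and fix $i$. Put $w_j=e^{\lambda y_j}$. Let $S_k$ be the $k$th elementary symmetric polynomial in $(w_j)_{j\ne i}$, divided by $\binom{n-1}{k}$. Splitting the batches according to whether they contain $i$ gives
\[
\frac{p_i}{1-p_i}=\frac{w_i\binom{n-1}{m-1}S_{m-1}}{\binom{n-1}{m}S_m}=\frac{f}{1-f}\,e^{t_i},\qquad t_i:=\lambda y_i-\log\frac{S_m}{S_{m-1}}.
\]
Newton's inequalities $S_k^2\ge S_{k-1}S_{k+1}$ \cite[Theorem 51]{hardy} say that $S_k/S_{k-1}$ is nonincreasing for $1\le k\le n-1$. At $k=1$ this ratio is the arithmetic mean of $(w_j)_{j\ne i}$, and at $k=n-1$ it is their harmonic mean. Therefore
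\begin{align*}
\Big|\log\frac{S_m}{S_{m-1}}\Big|&\le\max_{\pm}\ \log\Big(\frac1{n-1}\sum_{j\ne i}e^{\pm\lambda y_j}\Big)\\
&\le\frac{\lambda|y_i|}{n-1}+\frac{\lambda^2}{2(n-1)}\sum_jG_j^2e^{\lambda G_j}\le\frac{\lambda G_i}{n-1}+C\lambda^2.
\end{align*}
Here we used $\log x\le x-1$, $e^x\le1+x+x^2e^{|x|}/2$, $\sum_{j\ne i}y_j=-y_i$ and \eqref{eq_moments}. Since $1/(n-1)\le1/m\le\lambda$, we obtain
\begin{equation}\label{eq_t}
|t_i-\lambda y_i|\le C\lambda^2G_i,\qquad|t_i|\le2\lambda G_i+C\lambda^2.
\end{equation}
Now $p_i=\phi(t_i)$, where $\phi(t)=fe^t/(1-f+fe^t)$. We have $\phi(0)=f$, $\phi'(0)=f\gamma$ and $|\phi''|\le\phi'$. The last inequality implies $\phi'(t)\le f\gamma e^{|t|}$, and so
\[
|\phi(t_i)-f-f\gamma t_i|\le f\gamma\,t_i^2e^{|t_i|}\le Cf\gamma\lambda^2H_i.
\]
With \eqref{eq_t}, this proves the first claim. The second follows because $|y_i|\le H_i$.

For sampling with replacement, $p_i=fe^{t_i}$ with $t_i=\lambda y_i-\log\bar w$, and $0\le\log\bar w\le C\lambda^2$. So \eqref{eq_t} holds again, and the same argument applies with $\phi(t)=fe^t$ and $\gamma=1$.
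\end{proof}

The second lemma bounds the increments of $B$. Define
\[
V(\theta)=\frac1n\sum_i\big(\ell_\theta(x_i)-\mu(\theta)\big)^2,\qquad\rho(\theta,\theta')^2=\frac1n\sum_i\min\big\{(\ell_\theta(x_i)-\ell_{\theta'}(x_i))^2,1\big\}.
\]
By Assumption~\ref{as_theta} and \eqref{eq_moments}, on $\sE$ we have
\begin{equation}\label{eq_rho}
\rho(\theta,\theta')\le\min\{1,C\|\theta-\theta'\|_1\}.
\end{equation}

\begin{lem}\label{lem_incr}
Suppose that $\sE$ holds and $\lambda\le1/(32K)$. Then for all $\theta,\theta'\in\Theta$,
\begin{align}
|B(\theta)-B(\theta')|&\le C\kappa\,\rho(\theta,\theta'),\label{eq_first}\\
\Big|B(\theta)-B(\theta')-\frac\kappa2\big(V(\theta)-V(\theta')\big)\Big|&\le C\kappa\lambda\,\rho(\theta,\theta').\label{eq_second}
\end{align}
\end{lem}

\begin{proof}
Put $y_i(\theta)=\ell_\theta(x_i)-\mu(\theta)$, $r_i=\ell_\theta(x_i)-\ell_{\theta'}(x_i)$ and $\rho=\rho(\theta,\theta')$. Then $y_i(\theta)-y_i(\theta')=r_i-\bar r$, so $|r_i-\bar r|\le2G_i$. We first show that there is a number $r_0$ with
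\begin{equation}\label{eq_center}
\frac1n\sum_iH_i|r_i-r_0|\le C\rho.
\end{equation}
If $|\bar r|\le1+4\bar G$, take $r_0=0$. Then $|r_i|\le CG_i$, and hence $|r_i|\le CG_i(|r_i|\wedge1)$. The Cauchy-Schwarz inequality and \eqref{eq_moments} give \eqref{eq_center}. If $|\bar r|>1+4\bar G$, take $r_0=\bar r$, so that the left side of \eqref{eq_center} is at most $C$. At least half of the indices satisfy $G_i\le2\bar G$, and for these $|r_i|>1$. Thus $\rho^2\ge1/2$, and \eqref{eq_center} holds in this case too.

Let $\Psi(y)=\log\sum_I\nu(I)\exp(\lambda\sum_{j\in I}y_j)$. Then $B(\theta)=\Psi(y(\theta))$ and $\partial_i\Psi=\lambda p_i$. Lemma~\ref{lem_incl} applies to every point $y^t=ty(\theta)+(1-t)y(\theta')$, $t\in[0,1]$. Both $r_i-\bar r$ and $p_i-f$ sum to zero, so
\[
B(\theta)-B(\theta')=\lambda\int_0^1\sum_ip_i(y^t)(r_i-\bar r)\,dt=\lambda\int_0^1\sum_i(p_i(y^t)-f)(r_i-r_0)\,dt.
\]
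Since $nf\gamma\lambda^2=\kappa$, the second bound in Lemma~\ref{lem_incl} and \eqref{eq_center} give \eqref{eq_first}. By the first bound in Lemma~\ref{lem_incl}, replacing $p_i(y^t)-f$ with $f\gamma\lambda y_i^t$ changes the right side by at most $C\kappa\lambda\rho$. As $\sum_iy_i^t=0$, the expression after this replacement equals
\[
\frac\kappa n\int_0^1\sum_iy_i^t\,\big(y_i(\theta)-y_i(\theta')\big)\,dt=\frac\kappa2\big(V(\theta)-V(\theta')\big).
\]
This proves \eqref{eq_second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_mode}]
Choose a net of $\Omega$ with $\ell_1$ radius $d/n$ and at most $(3Rn/d)^d$ points. For $\theta$ in the net, the centered variable $\ell_\theta(X)-\ell_{\theta_0}(X)-(\mu_\theta-\mu_{\theta_0})$ is bounded in absolute value by both $2(F(X)+\E F)$ and $(M(X)+\E M)\|\theta-\theta_0\|_1$. Its subexponential norm is therefore at most $\sigma=C(1\wedge\|\theta-\theta_0\|_1)$. By Bernstein's inequality \cite[Theorem 2.8.1]{vershynin}, its sample mean exceeds $C\sigma(\sqrt{s/n}+s/n)$ in absolute value with probability at most $2e^{-s}$.

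Take $s=\log(2n^2)+d\log(3Rn/d)$. Since $\log(en)\le d\log(en/d)$, we have $s\le Cn\omega$. A union bound covers the whole net with probability at least $1-1/n^2$. On $\sE$, passing from a point of $\Omega$ to a nearest point of the net costs at most $Cd/n\le C\omega$. So with probability at least $1-3/n^2$, the event $\sE$ holds and
\[
|\mu(\theta)-\mu(\theta_0)-(\mu_\theta-\mu_{\theta_0})|\le C\sqrt\omega\,(1\wedge\|\theta-\theta_0\|_1)+C\omega\qquad\text{for all }\theta\in\Omega.
\]
Write $u=\|\theta-\theta_0\|_2$ and note that $\kappa/c=\gamma\lambda$. Combining the last display with \eqref{eq_bias}, \eqref{eq_rho}, \eqref{eq_first} and Assumption~\ref{as_mode} gives
\[
\frac1c\log\frac{\tpi(\theta)}{\tpi(\theta_0)}\le-\epsilon_0u^2+C_1\zeta\min\{1,\sqrt d\,u\}+C_1\zeta^2.
\]
If $u\ge C_2\sqrt\zeta$, the last two terms add up to at most $3C_1u^2/C_2^2$, because $\zeta\le2$. If $u\ge C_2\sqrt d\,\zeta$, they add up to at most $C_1(C_2^{-1}+C_2^{-2})u^2$. For large $C_2$, both bounds are at most $\epsilon_0u^2/2$.
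\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_kl}]
Write $r_\theta=\ell_\theta-\ell_{\theta^*}$, $\bar r_\theta=\mu(\theta)-\mu(\theta^*)$ and $\rho=\rho(\theta,\theta^*)$. We first show that $\rho$ is of order at most $\sqrt{D/c}$ under $\pi_T$. By Assumption~\ref{as_central},
\[
\E\big[e^{\eta r_\theta/2}\cosh(\eta r_\theta/2)\big]=\tfrac12\big(1+\E e^{\eta r_\theta}\big)\le1.
\]
The inequality $\log\cosh t\ge t^2/2-t^4/12$ and monotonicity in $|t|$ show that $\log\cosh(\eta r/2)\ge\eta^2(r^2\wedge1)/9$. By independence, for every $\theta$,
\[
\E\exp\Big\{\frac{n\eta}{2}\Big(\bar r_\theta+\frac{2\eta}{9}\rho^2\Big)\Big\}\le1.
\]
Let $Z_0=\int e^{c\bar r_\theta}d\pi_0$ and $Z_1=\int e^{c\bar r_\theta+2\eta c\rho^2/9}d\pi_0$. Since $n\eta/(2c)\ge1$, Jensen's inequality and Fubini's theorem give $\E Z_1^{n\eta/(2c)}\le1$. Thus with probability at least $1-1/n^2$,
\[
\log Z_1\le\frac{4c\log n}{\eta n}\le\frac4\eta\log(ec).
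\]
The second inequality holds because $1\le c\le n$ and $\log(et)/t$ decreases on $[1,\infty)$. From now on we assume that this event and $\sE$ both occur.

By Assumption~\ref{as_theta}, $Z_0\ge e^{-c\bar Mt}\pi_0(\|\theta-\theta^*\|_1\le t)$ for every $t>0$. Also $Z_1/Z_0\le e^c$, because $\rho\le1$. These bounds and \eqref{eq_D} show that $\pi_T(e^{2\eta c\rho^2/9})=Z_1/Z_0\le e^{C_1D}$, where $C_1D\ge1$. Jensen's inequality with the exponent $1/(C_1D)$ gives
\begin{equation}\label{eq_subg}
\pi_T\Big(\exp\frac{c\rho^2}{CD}\Big)\le e.
\end{equation}
By \eqref{eq_first}, the function $B-B(\theta^*)$ therefore has subgaussian norm at most $C\kappa\sqrt{D/c}$ under $\pi_T$. A variable with subgaussian norm $\sigma$ has centered log moment generating function at most $C\sigma^2t^2$ \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}. Hence
\[
\Lambda(t):=\log\pi_T\big(e^{t(B-\pi_T(B))}\big)\le Ct^2\kappa^2D/c.
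\]
By \eqref{eq_bias}, $\KL(\pi_T\Vert\tpi)=\Lambda(1)$ and $\KL(\tpi\Vert\pi_T)=\Lambda'(1)-\Lambda(1)$. The function $\Lambda$ is convex and nonnegative, so the sum is $\Lambda'(1)\le\Lambda(2)$. Since $\kappa^2/c=\gamma^2c^3/m^2$, the first claim follows.

For the second claim, if $d>c$ then $D\le c=D_*$. If $d\le c$, take $t=d/c\le R$ in \eqref{eq_D}. By convexity, the set $\theta^*+(t/R)(\Theta-\theta^*)$ lies in $\Theta$. It is within $\ell_1$ distance $t$ of $\theta^*$ and has prior mass $(t/R)^d$. Hence $D\le\log(ec)+d\log(eRc/d)\le(2+\log R)D_*$.
\end{proof}

\section{Proofs of the sharpness results}\label{app_sharp}

The lower bounds use a Bernoulli likelihood, for which $B$ is monotone. As before, $A(t)=\log(1+e^t)$.

\begin{lem}\label{lem_bern}
Let $x_i\in\{0,1\}$ and $\ell_\beta(x)=\beta x-A(\beta)$. For all $c$, $m$ and $\beta\ge1$,
\[
B'(\beta)\ge\tfrac12\,c\gamma\,\bar x(1-\bar x)(\lambda\wedge1).
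\]
\end{lem}

\begin{proof}
We have $B(\beta)=\psi(\lambda\beta)$, where $\psi$ is the centered cumulant generating function of $\sum_{i\in I}x_i$ under $\nu$. This sum is hypergeometric, or binomial for sampling with replacement. In either case it has the law of a sum of independent Bernoulli variables \cite{vatutin}. The cumulant generating function of a Bernoulli variable satisfies $|\psi'''|\le\psi''$, and this inequality is preserved under addition. Thus $\psi''(s)\ge\psi''(0)e^{-s}$ and $\psi'(s)\ge\psi''(0)(1-e^{-s})$ for $s\ge0$. Finally, the variance $\psi''(0)$ is at least $m\gamma\bar x(1-\bar x)$, and $1-e^{-\lambda}\ge(\lambda\wedge1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
The first inequality is Pinsker's. For the second, we construct a likelihood with a narrow peak surrounded by a plateau, such that the tempered posterior gives them equal mass when the sample mean equals its expectation. The bias term then moves mass to the plateau.

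\medskip\noindent\textbf{The model.}
Put $c_0=80e^{16}$ and $k=\min\{d,\lfloor c/c_0\rfloor\}$. Let $\Theta$ be the product of the unit $\ell_1$ balls of $\R^k$ and $\R^{d-k}$, and let $\theta^*=0$. For $h\in(0,1)$ chosen below, set
\[
t(\theta)=h\wedge\sum_{j=1}^k|\theta_j|,\qquad\ell_\theta(x)=(1+t(\theta))x-A(1+t(\theta)),\qquad x\in\{0,1\}.
\]
Assumptions~\ref{as_x} and \ref{as_theta} hold with $F=M=1$ and $K=2$. Under the flat prior, $t$ has density $kt^{k-1}$ on $[0,h)$ and an atom of mass $1-h^k$ at $h$.

Let $U(t)=A(1+t)-A(1)-A'(1)t$. Since $1/10\le A''\le1/5$ on $[1,2]$, we have $t^2/20\le U(t)\le t^2/10$ and $tU'(t)\ge t^2/10$ on $[0,1]$. By continuity we can choose $h$ so that
\begin{equation}\label{eq_balance}
(1-h^k)e^{-cU(h)}=\int_0^hkt^{k-1}e^{-cU(t)}dt.
\end{equation}
The right side is at most $\Gamma(k/2+1)(20/c)^{k/2}\le(20k/c)^{k/2}$. If $h\le1/2$, the left side is at least $e^{-ch^2/10}/2$, and therefore
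\begin{equation}\label{eq_h}
ch^2\ge5k\log\frac{c}{80k}\ge80k.
\end{equation}
If $h>1/2$, then \eqref{eq_h} also holds, since its middle term is at most $c/16$. When $k=d$, the middle term is at least $D_*$. When $k<d$, we have $k\ge c/(2c_0)\ge D_*/(2c_0)$. In both cases $ch^2\ge a_1D_*$ for an absolute constant $a_1>0$.

\medskip\noindent\textbf{The tempered posterior.}
Let $Q$ be the prior law of $t$, reweighted by $e^{-cU(t)}$ and normalized. By \eqref{eq_balance}, $Q(t=h)=1/2$. Integration by parts gives
\[
\int_0^hc\,tU'(t)\,t^{k-1}e^{-cU(t)}dt\le k\int_0^ht^{k-1}e^{-cU(t)}dt,
\]
so $\E_Q(t^2\mid t<h)\le10k/c$. Markov's inequality and \eqref{eq_h} then give $Q(t\le h/2)\ge1/4$.

Under $\pi_T$, the law of $t$ is proportional to $e^{c\xi t}Q(dt)$, where $\xi=\bar x-A'(1)$. By the central limit theorem, we can choose $n_0\ge96^2$ so that the event $-n^{-1/2}\le\xi\le0$ has probability at least $1/3$ for $n\ge n_0$. On this event $\bar x(1-\bar x)\ge1/6$. Moreover $e^{c\xi t}$ is nonincreasing and at most $1$, so
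\[
\pi_T(t\le h/2)\ge\tfrac14,\qquad\pi_T(t=h)\ge\tfrac12e^{-ch/\sqrt n}.
\]

\medskip\noindent\textbf{The effect of the bias term.}
Put $z=ch(\lambda\wedge1)$. By Lemma~\ref{lem_bern} and $\gamma\ge1/2$, $B$ is increasing in $t$ and grows by at least $z/48$ between $t=h/2$ and $t=h$. Subtract from $B$ its value at $t=h/2$, and put $\chi=\pi_T(t=h)(e^{z/48}-1)$. The measure $e^B\pi_T$ gives mass at most $\pi_T(t\le h/2)$ to $\{t\le h/2\}$, and at least $\pi_T(t>h/2)+\chi$ to the complement. Hence
\[
\tpi(t\le h/2)\le\frac{\pi_T(t\le h/2)}{1+\chi},\qquad\|\pi_T-\tpi\|_{TV}\ge\frac{\chi}{4(1+\chi)}.
\]
If $\lambda\le1$, then $(ch)^2/n\le c^2h/m=z$. If $\lambda>1$, then $ch/\sqrt n=z/\sqrt n\le z/96$. In either case
\[
\chi\ge\tfrac12e^{-\sqrt z-z/96}\big(e^{z/48}-1\big)\ge a_2z
\]
for an absolute $a_2>0$. Indeed, the middle expression divided by $z$ is positive and continuous, has a positive limit at $0$, and tends to infinity with $z$. Finally,
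\[
z\ge\sqrt{a_1cD_*}\,(\lambda\wedge1)\ge\sqrt{a_1}\,\min\{1,c^{3/2}\sqrt{D_*}/m\},
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
Constants may now depend on the model. Assign each $\theta$ to a nearest maximizer $\theta_j$, and put $u=\theta-\theta_j$ and $z=\sqrt c\,u$. Write $|\cdot|$ for the Euclidean norm, $P_n$ for the empirical measure, $r_\theta=\ell_\theta-\ell_{\theta^*}$ and $Y=\ell_{\theta^*}-\mu_{\theta^*}$. Define
\[
L=cP_nr_\theta,\qquad W=\big(B(\theta)-B(\theta^*)\big)/\tau.
\]
Then $\pi_T\propto e^L$ and $\tpi\propto e^{L+\tau W}$. Note that $\tau=\kappa/\sqrt c$.

\medskip\noindent\textbf{Uniform expansions.}
We use the following maximal inequality \cite[Example 19.7 and Corollary 19.35]{vaart}. If $g_0=0$ and $u\mapsto g_u(x)$ is Lipschitz with a square integrable Lipschitz constant, then $\E\sup_{|u|\le\delta}|(P_n-P)g_u|\le C\delta/\sqrt n$. Around each $\theta_j$, this applies to $g=r_\theta$ and to $g=Yr_\theta$. Summing over the ball $|z|\le1$ and the $O(\log c)$ nonempty shells $2^{k-1}<|z|\le2^k$ gives
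\[
\E\sup_\theta\frac{c\,|(P_n-P)r_\theta|}{1+|z|^2}\le C\sqrt{\frac cn},\qquad\E\sup_\theta\frac{\sqrt c\,|(P_n-P)(Yr_\theta)|}{1+|z|}\le\frac{C\log c}{\sqrt n}.
\]
Both bounds tend to zero, since $c/n\le\lambda$. Next,
\[
\tfrac12\big(V(\theta)-V(\theta^*)\big)=P_n(Yr_\theta)-(P_nY)(P_nr_\theta)+\tfrac12P_n(r_\theta-P_nr_\theta)^2.
\]
Here $P_nY=o_P(1)$, $P_nr_\theta^2\le C|u|^2$ on $\sE$, and $P(Yr_\theta)=b_j^\top u+o(|u|)$ by Assumption~\ref{as_regular}. We combine these facts with \eqref{eq_rho}, \eqref{eq_second} and the expansion of $\mu_\theta$. There are then random variables $\xi_n=o_P(1)$, not depending on $\theta$, and a deterministic function $\varepsilon$ with $\varepsilon(t)\to0$ as $t\to0$, such that on $\sE$,
\begin{equation}\label{eq_local}
\frac{|L+\frac12z^\top J_jz|}{1+|z|^2}+\frac{|W-b_j^\top z|}{1+|z|}\le\xi_n+\varepsilon(|u|)\qquad\text{for all }\theta.
\end{equation}
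By compactness, $\mu_{\theta^*}-\mu_\theta\ge2a|u|^2$ on $\Theta$ for some $a>0$. Together with the first expectation bound above and \eqref{eq_first}, this shows that with probability tending to one,
\begin{equation}\label{eq_global}
L\le1-a|z|^2\quad\text{and}\quad|W|\le C|z|\qquad\text{for all }\theta.
\end{equation}

Every subsequence has a further subsequence along which $\tau\to\tau_\infty\in[0,\infty]$ and, almost surely, $\xi_n\to0$ and \eqref{eq_local}--\eqref{eq_global} eventually hold. It suffices to prove almost sure convergence along such a subsequence.

Let $Z\sim N(0,v)$, and note that $b_j^\top z$ has this law when $z\sim N(0,J_j^{-1})$. Dominated convergence in the variable $z$ shows that $c^{d/2}\int e^Ld\theta$ has a positive finite limit. It also shows that
\begin{equation}\label{eq_dom}
\pi_T(\varphi_n(W))\to\E\varphi(Z)
\end{equation}
whenever continuous functions $\varphi_n$ converge locally uniformly to $\varphi$ and obey a common bound $|\varphi_n(w)|\le Ce^{C|w|}$. In particular $\pi_T(W)\to0$. Put $\Lambda(t)=\log\pi_T(e^{tW})-t\pi_T(W)$, so that $\KL(\pi_T\Vert\tpi)=\Lambda(\tau)$.

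\medskip\noindent\textbf{Case 1) $\tau_\infty<\infty$.}
The number $\Lambda''(t)$ is the variance of $W$ under the law proportional to $e^{tW}\pi_T$. By \eqref{eq_dom}, it tends to $v$ uniformly for bounded $t$. Hence
\[
\Lambda(\tau)/\tau^2=\int_0^1(1-s)\Lambda''(s\tau)\,ds\to v/2.
\]
Applying \eqref{eq_dom} once more,
\[
\frac{\|\pi_T-\tpi\|_{TV}}{\tau}=\frac{\pi_T\big(|e^{\tau(W-\pi_T(W))-\Lambda(\tau)}-1|\big)}{2\tau}\to\frac{\E|e^{\tau_\infty Z-\tau_\infty^2v/2}-1|}{2\tau_\infty}=\frac{2\Phi(\tau_\infty\sqrt v/2)-1}{\tau_\infty}.
\]
For $\tau_\infty=0$, the last two expressions are read as their common limit $\E|Z|/2=\sqrt{v/(2\pi)}$.

\medskip\noindent\textbf{Case 2) $\tau_\infty=\infty$.}
Substitute $z=\tau w$, so that $|u|\le\lambda|w|$. By \eqref{eq_local},
\[
\tau^{-2}(L+\tau W)\to b_j^\top w-\tfrac12w^\top J_jw
\]
uniformly for bounded $w$, and the limit has maximum $v/2$. By \eqref{eq_global}, the left side is at most $\tau^{-2}+C|w|-a|w|^2$ everywhere, so the region outside a large ball in $w$ makes a negligible contribution to $\int e^{L+\tau W}$. We bound the integral above using this ball, and below using a small ball about $J_j^{-1}b_j$. Since the Jacobian $\tau^d$ is $e^{o(\tau^2)}$, we get $\tau^{-2}\log\pi_T(e^{\tau W})\to v/2$. Thus $\Lambda(\tau)/\tau^2\to v/2$.

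If $v>0$, then $\pi_T(W\le\tau v/4)\to1$, whereas $\tpi(W\le\tau v/4)\le e^{\tau^2v/4}/\pi_T(e^{\tau W})\to0$. The total variation distance therefore tends to $1$, as claimed.
\end{proof}

\section{Acceptance probability with partial refreshment}\label{app_accept}

As in \cite{zhao}, we compare the joint stationary distribution with a product distribution. Here the second factor is a tilted law of the batch, in place of $\nu$.

\begin{proof}[Proof of Proposition~\ref{prop_accept}]
We work on the event used in the proof of Theorem~\ref{thm_kl}. Let $\nu_\theta$ be the law of $I$ given $\theta$ under \eqref{eq_joint}. Its inclusion probabilities are $p_i=p_i(y(\theta))$, with $y(\theta)$ as in Lemma~\ref{lem_incr}.

An exchange of $i$ and $j$ is rejected with probability at most $\lambda(G_i+G_j)$. By Lemma~\ref{lem_incl}, $p_i\le CfH_i$ and $1-p_i\le C\gamma H_i$. Given $\theta$, the rejection probability is therefore at most
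\[
\frac\lambda m\sum_ip_iG_i+\frac{\lambda}{n-m}\sum_j(1-p_j)G_j\le C\lambda.
\]

For the second claim, take $r_i$ and $r_0$ as in \eqref{eq_center} with $\theta'=\theta^*$. Then
\[
\KL(\nu_{\theta^*}\Vert\nu_\theta)+\KL(\nu_\theta\Vert\nu_{\theta^*})=\lambda\sum_i\big(p_i(y(\theta))-p_i(y(\theta^*))\big)(r_i-r_0)\le C\kappa\rho(\theta,\theta^*).
\]
By \eqref{eq_subg}, the right side has mean at most $C\epsilon_n$ under $\pi_T$. The chain rule and Theorem~\ref{thm_kl} bound the KL divergence from $\pi_T\otimes\nu_{\theta^*}$ to \eqref{eq_joint} by $C(\epsilon_n^2+\epsilon_n)$. By Pinsker's inequality,
\[
\Delta:=\sum_I\int|\tpi(\theta,I)-\pi_T(\theta)\nu_{\theta^*}(I)|\,d\theta\le C\sqrt{\epsilon_n}.
\]
Let $\alpha_I(\theta,\theta')$ and $\alpha(\theta,\theta')$ be the acceptance probabilities of step 1 and of the full-batch chain. We have
\[
\tpi(\theta,I)q(\theta\to\theta')\alpha_I(\theta,\theta')=\min\big\{\tpi(\theta,I)q(\theta\to\theta'),\ \tpi(\theta',I)q(\theta'\to\theta)\big\},
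\]
and the same identity holds for $\alpha$ with $\pi_T\otimes\nu_{\theta^*}$ in place of $\tpi$. The two minima differ by at most $2\Delta$ in $L^1$. Hence
\[
\sum_I\iint\tpi(\theta,I)\,q(\theta\to\theta')\,|\alpha_I-\alpha|\,d\theta\,d\theta'\le3\Delta.
\]
Couple the initial values of $\theta$ so that they differ with probability at most $\Delta$. While the chains agree, give them the same proposal and the same uniform variable in the acceptance test. Since the mini-batch chain is stationary, the probability that they first separate at any given step is at most $3\Delta$. A union bound finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{bardenet} R. Bardenet, A. Doucet and C. Holmes. On Markov chain Monte Carlo methods for tall data. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{bhattacharya} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Annals of Statistics}, 47:39--66, 2019.

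\bibitem{bieringer} S. Bieringer, G. Kasieczka, M. F. Steffen and M. Trabs. The surrogate Gibbs-posterior of a corrected stochastic MALA: Towards uncertainty quantification for neural networks. arXiv:2310.09335.

\bibitem{chen} X.-H. Chen, A. P. Dempster and J. S. Liu. Weighted finite population sampling to maximize entropy. \emph{Biometrika}, 81:457--469, 1994.

\bibitem{deligiannidis} G. Deligiannidis, A. Doucet and M. K. Pitt. The correlated pseudomarginal method. \emph{Journal of the Royal Statistical Society, Series B}, 80:839--870, 2018.

\bibitem{hajek} J. H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Annals of Mathematical Statistics}, 35:1491--1523, 1964.

\bibitem{hardy} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}, second edition. Cambridge University Press, 1952.

\bibitem{korattikara} A. Korattikara, Y. Chen and M. Welling. Austerity in MCMC land: Cutting the Metropolis-Hastings budget. In \emph{International Conference on Machine Learning}, 2014.

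\bibitem{li} D. Li and W. H. Wong. Mini-batch tempered MCMC. arXiv:1707.09705, 2017.

\bibitem{maclaurin} D. Maclaurin and R. P. Adams. Firefly Monte Carlo: Exact MCMC with subsets of data. In \emph{Uncertainty in Artificial Intelligence}, 2014.

\bibitem{quiroz} M. Quiroz, R. Kohn, M. Villani and M.-N. Tran. Speeding up MCMC by efficient data subsampling. \emph{Journal of the American Statistical Association}, 114:831--843, 2019.

\bibitem{tran} M.-N. Tran, R. Kohn, M. Quiroz and M. Villani. The block pseudo-marginal sampler. arXiv:1603.02485, 2016.

\bibitem{vaart} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vanerven} T. van Erven, P. D. Gr\"unwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem{vatutin} V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory of Probability and its Applications}, 27:734--743, 1982.

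\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wu} T.-Y. Wu, Y. X. R. Wang and W. H. Wong. Mini-batch Metropolis-Hastings with reversible SGLD proposal. \emph{Journal of the American Statistical Association}, 117:386--394, 2022. Statement numbers refer to arXiv:1908.02910.

\bibitem{zhangcooper} R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210, 2006.

\bibitem{zhao} W. Zhao and R. Tang. Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721, 2026.

\end{thebibliography}
\end{document}
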